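# Lazy Deep ReLU Networks Become Variance-Limited at Sample Size $N^{d/(2d+1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of width $N$ follows its infinite-width learning curve only until variance over initializations takes over. Atanasov, Bordelon, Sainathan and Pehlevan argued, from experiments and a toy model, that for polynomial regression with ReLU networks this happens at sample size $P\sim\sqrt N$. We locate the transition rigorously in the lazy regime, using the empirical neural tangent kernel of the network itself. For every depth $L\ge3$, every sphere $\mathbb S^d$ with $d\ge2$ and every nonzero smooth target, the test error is of order $P^{-2-2/d}+N^{-1}P^{-1/d}$ when $\mathrm{polylog}\,N\le P\le N^{1/2-\varepsilon}$. The upper and lower bounds match up to constants. The second term is initialization variance, and ensembling removes it. The variance-limited regime therefore begins at $P\asymp N^{d/(2d+1)}$, polynomially earlier than $\sqrt N$.

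## 1 Introduction

Much of our understanding of generalization in neural networks comes from the infinite-width limit, where lazy training reduces to regression with the neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). At finite width $N$ the kernel is random. This does little harm when the number $P$ of training points is small. As $P$ grows, the infinite-width error falls quickly, and the variance caused by the random kernel eventually dominates. The point where this occurs tells us how far infinite-width theory can be trusted.

Atanasov et al. (2022) studied this transition for polynomial regression on the sphere. Their equation (2) states that a lazy network has the infinite-width error plus $O(1/N)$. Balancing $1/N$ against an infinite-width error $P^{-2}$ gives their main conclusion, an onset at $P\sim\sqrt N$. The expansion, however, is made at fixed $P$, and it inverts a Gram matrix whose smallest eigenvalue tends to zero as $P$ grows. The exponent of the onset is decided by how the $O(1/N)$ term depends on $P$.

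We determine this dependence for the same networks and data distribution. For $\mathrm{polylog}\,N\le P\le N^{1/2-\varepsilon}$ we prove the following.

- The gap between the finite-width and infinite-width errors is positive and of exact order $N^{-1}P^{-1/d}$.
- Up to a factor $1+o(1)$, the gap equals the variance over initializations. The ensemble average recovers the infinite-width error up to a vanishing fraction of the gap.
- Variance overtakes the rest of the error at $P\asymp N^{d/(2d+1)}$. The exponent does not depend on the depth or on the smooth target.

The mechanism is that kernel fluctuations perturb the predictor by a function as rough as Brownian motion. Interpolation removes the part of this function that the data can resolve and leaves the rest.

### 1.1 Related Works

The $1/N$ variance of individual NTK entries is well established (Dyer & Gur-Ari, 2020; Hanin & Nica, 2020; Roberts et al., 2021). Geiger et al. (2020) and Bahri et al. (2021) derived the corresponding $1/N$ correction to the test error, and Kim (2026) develops loop corrections for random feature models. These expansions hold the training set fixed.

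The closest results that vary $P$ and $N$ together concern random features. For Gaussian features, Jacot et al. (2020) related the variance of the predictor to a Gaussian process posterior variance. Atanasov et al. (2024) identified a variance-dominated scaling regime in linear random feature models, and Defilippis et al. (2024) proved dimension-free deterministic equivalents. Substituting the NTK capacity exponent $1+1/d$ into the rate formula of the latter gives exactly our two exponents, so the prediction belongs to that literature.

Their theorem does not cover our setting. It needs a positive ridge and independent features, whereas the tangent features of a deep network are dependent. Its concentration assumption also forces the $L^4$ and $L^2$ norms to be comparable on the span of the eigenfunctions, which fails for spherical harmonics.

For actual tangent kernels, Montanari & Zhong (2022) bound the finite-width error of two-layer interpolation in growing dimension. Nguyen & Mücke (2023) give widths sufficient for shallow networks to attain kernel rates. We know of no earlier matching bounds on the width-dependent error of a deep ReLU tangent kernel as $P$ grows.

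At infinite width, noiseless rates and their saturation are studied by Schaback (2018), Long et al. (2024) and Wenzel (2026). The exponent $2+2/d$ is the saturated rate of that theory. We prove the version without logarithms that we need.

## 2 Problem Setup and Notation

The inputs $X=\{x_1,\dots,x_P\}$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. The labels are $y(x_\mu)$, where $y\in C^\infty(\mathbb S^d)$ is nonzero, for example a Gegenbauer polynomial. We write $dx$ for the uniform probability measure, and $(\cdot,\cdot)$ and $\|\cdot\|$ for its inner product and norm. The generalization error is $E_g(f)=\|f-y\|^2$.

The network has $L-1$ hidden layers of width $N$ and scalar output $h^L$:
$$h^1(x)=W^1x,\qquad h^{\ell+1}(x)=N^{-1/2}W^{\ell+1}\varphi(h^\ell(x)),\qquad \varphi(t)=\sqrt2\max(t,0).$$
The weights $\theta$ are independent standard Gaussians, and $\varphi'=\sqrt2\,\mathbf 1_{(0,\infty)}$. By homogeneity, the normalization of Atanasov et al. (2022) multiplies the tangent kernel by a constant and gives the same interpolant.

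The empirical NTK is $K_N(x,z)=\nabla_\theta h^L(x)\cdot\nabla_\theta h^L(z)$. To describe its limit, let $\gamma^0=\gamma(x,z)$ be the angle between $x$ and $z$, and put
$$\gamma^\ell=T(\gamma^{\ell-1}),\qquad \cos T(\gamma)=\frac{\sin\gamma+(\pi-\gamma)\cos\gamma}{\pi},\qquad \Sigma^\ell=\cos\gamma^\ell,\qquad \dot\Sigma^\ell=1-\frac{\gamma^{\ell-1}}\pi .$$
The infinite-width NTK is $K=K^L$, where $K^1=\Sigma^0$ and $K^{\ell+1}=\Sigma^\ell+\dot\Sigma^\ell K^\ell$. We also write
$$\Sigma^\ell_N=\tfrac1N\varphi(h^\ell(x))\cdot\varphi(h^\ell(z)),\qquad \dot\Sigma^\ell_N=\tfrac1N\varphi'(h^\ell(x))\cdot\varphi'(h^\ell(z)),\qquad \Delta=K_N-K .$$

Let $G=K(X,X)$ and $G_N=K_N(X,X)$. The two predictors are
$$f^\infty=K(\cdot,X)G^{-1}y(X),\qquad f^*=K_N(\cdot,X)G_N^{-1}y(X).$$
The second is the predictor of the centered network in the lazy limit. To keep averages insensitive to rare, almost singular Gram matrices, we say that a run *fails* if $G_N\not\succeq G/2$, and in that case set $f^*=0$.

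The symbol $\mathbb E$ averages over the initialization, and $\mathbb E_X$ over the data. The ensemble predictor is $\bar f=\mathbb Ef^*$ and the initialization variance is $V=\mathbb E\|f^*-\bar f\|^2$. Thus
$$\mathbb E\,E_g(f^*)=E_g(\bar f)+V.\tag{1}$$

We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The notation $U=O_*(b)$ means $\|U\|_p\le C_pb$ for every finite $p$, and $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$. Implied constants may depend on $d$, $L$, $y$ and the parameters $\varepsilon,\eta$ below, but never on $N$ or $P$. Finally,
$$r=P^{-1/d},\qquad s=\tfrac{d+1}2,\qquad\text{so that}\qquad r^{2s}=r/P .$$

## 3 Main Results

### 3.1 Finite width adds an error of order $N^{-1}P^{-1/d}$

**Theorem 1.** *Fix $d\ge2$, $L\ge3$, a nonzero $y\in C^\infty(\mathbb S^d)$ and $\varepsilon,\eta\in(0,\frac12)$. There is $a=a(d)$ such that the following holds for all large $N$ and all $P$ with $(\log N)^a\le P\le N^{1/2-\varepsilon}$. With probability at least $1-\eta$ over $X$, a run fails with probability $O(N^{-\infty})$, and*

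1. $E_g(f^\infty)\asymp P^{-2-2/d}$;
2. $V\asymp N^{-1}P^{-1/d}$;
3. $\|\bar f-f^\infty\|^2\le(\log N)^aN^{-2}P^{2-1/d}$ *and* $|E_g(\bar f)-E_g(f^\infty)|\le V/\log N$.

*In particular,*
$$\mathbb E\,E_g(f^*)-E_g(f^\infty)=(1+o(1))\,V\asymp N^{-1}P^{-1/d}.\tag{2}$$

The proof is in Appendix C. Equation (2) replaces the fixed-$P$ term $O(1/N)$ by a two-sided estimate that holds on both sides of the transition. An average of $k$ independent runs has expected error $E_g(\bar f)+V/k$, so for fixed $k$ it divides the gap by $k+o(1)$.

### 3.2 The transition comes before $\sqrt N$

Following Atanasov et al. (2022), we call the predictor *variance-limited* when ensembling removes more than half of its error, that is, when $V>E_g(\bar f)$.

**Corollary 2.** *In the setting of Theorem 1, let $\varepsilon<1/(4d+2)$. There are $c,C>0$ such that, for large $N$ and each $P\ge2$, with probability at least $1-\eta$ over $X$:*

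- *the predictor is not variance-limited if $P\le cN^{d/(2d+1)}$;*
- *the predictor is variance-limited if $CN^{d/(2d+1)}\le P\le N^{1/2-\varepsilon}$.*

*Proof.* Theorem 1 gives $V/E_g(f^\infty)\asymp P^{2+1/d}/N$ and $E_g(\bar f)=E_g(f^\infty)+o(V)$. The remaining range $P<(\log N)^a$ is treated at the end of Appendix C. ∎

The exponent is below $1/2$ in every dimension and tends to $1/2$ as $d\to\infty$. The main experiments of Atanasov et al. (2022) have $d=9$, where it equals $9/19\approx0.474$. This is consistent with the approximate square-root law they report. Past the transition, and within the range of the theorem, the error keeps falling as $P^{-1/d}$. For $d=9$ such a curve looks nearly flat.

## 4 Rough Kernel Fluctuations Set the Size of the Variance

### 4.1 Increments of the empirical NTK

Entrywise concentration of $K_N$ does not determine the variance. We also need to know how $\Delta$ changes between nearby inputs. For a function $U$ on the grid $\{x,x'\}\times\{z,z'\}$, define
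$$\delta U=U(x,\cdot)-U(x',\cdot),\qquad \delta'U=U(\cdot,z)-U(\cdot,z').$$
Put $\gamma_*=\min(\gamma,\pi-\gamma)$ and $J(x,z)=(x\cdot z)\prod_{\ell=2}^{L-1}\dot\Sigma^\ell(x,z)$.

**Proposition 3.** *Let $\tau\ge N^{-1/2}$, let $\gamma(x,x'),\gamma(z,z')\le\tau$, and set $\lambda=\min\{1,\tau/\gamma_*(x,z)\}$. Uniformly in the four points and in $\tau$:*

*(a)* $\Delta(x,z)=O_*(N^{-1/2})$ *and* $|\mathbb E\Delta(x,z)|\lesssim N^{-1}$;

*(b)* $\delta\Delta(z)=O_*(\sqrt{\lambda/N})$ *and* $\delta\delta'\Delta=O_*(\lambda N^{-1/2}\log N)$;

*(c)* $\mathbb E[\delta\Delta(z)\mid W^1]=J(x,z)\,\delta(\dot\Sigma^1_N-\dot\Sigma^1)(z)+O_*(\lambda N^{-1/2})$.

The proof is in Appendix A. The square root in (b) comes from neurons that switch on or off between $x$ and $x'$. Part (c) isolates those in the first layer and will supply the lower bound on $V$.

### 4.2 Explaining the exponent

We outline the argument that the appendices make precise. Write $y=Kg$, with kernels acting as integral operators. To leading order, $f^*-f^\infty$ is the residual left when the random function $e=\Delta g$ is interpolated at $X$.

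The function $e$ has mean square $O(1/N)$, which is the source of the usual estimate. Its mean squared increment over a small distance $t$, however, is of order $t/N$. The residual vanishes at the training points, which have spacing about $r$, so its mean square is of order $r/N$.

The bound on double increments shows that the other terms are smaller by a factor $\sqrt r+P/\sqrt N$, up to logarithms. Balancing $r/N$ against the infinite-width error $r^{2d+2}$ gives $P\asymp N^{d/(2d+1)}$, which lies inside the range where this factor is small.

## 5 Conclusion

For lazy deep ReLU networks on the sphere, the cost of finite width is of order $N^{-1}P^{-1/d}$, and variance takes over at $P\asymp N^{d/(2d+1)}$. This turns the square-root law into a theorem with a corrected exponent, and it confirms the random feature prediction for a real deep tangent kernel. Our results do not cover feature learning, and the constants are not uniform in dimension or depth. We expect (2) to persist well beyond $P=\sqrt N$, but we have not proved this.

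## Appendix A: Fluctuations of the Empirical NTK

We prove Proposition 3 using three known devices: following angles through the layers (Buchanan et al., 2021), the forward recursion for the matrix-valued tangent kernel (Jacot et al., 2018; Roberts et al., 2021), and conditioning weights on a low-dimensional projection (Arora et al., 2019). Let $\mathcal F_\ell$ be generated by $W^1,\dots,W^\ell$.

### A.1 A Norm for Increments

Fix a small constant $\lambda_0\le1/4$. If $\lambda>\lambda_0$, parts (b) and (c) follow from (a) and from $\dot\Sigma_N^1-\dot\Sigma^1=O_*(N^{-1/2})$. It therefore suffices to treat two cases.

- In the *separated* case $\lambda\le\lambda_0$, so $N^{-1/2}\le\tau\lesssim\lambda$.
- In the *degenerate* case $x'=x$ and $z'=z$. All increments vanish, and we put $\lambda=1$. This case gives (a) for arbitrary $x,z$.

For $0<\kappa\le1$ and a function $U$ on the grid, let
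$$|U|_\kappa=\max|U|+\kappa^{-1}\big(\max|\delta U|+\max|\delta'U|\big)+\kappa^{-2}|\delta\delta'U| .$$
The discrete product rule and the fundamental theorem of calculus give
$$|UU'|_\kappa\lesssim|U|_\kappa|U'|_\kappa,\qquad |F(U)-F(U')|_\kappa\lesssim(1+|U|_\kappa+|U'|_\kappa)^2\,|U-U'|_\kappa .\tag{3}$$
In the second inequality $U,U'$ may be vector-valued, with values in a convex set on which $F$ has three bounded derivatives.

### A.2 Norms and Angles

Let $n^\ell(x)=\Sigma_N^\ell(x,x)$, and let $\gamma_N^\ell(x,z)$ be the angle between $\varphi(h^\ell(x))$ and $\varphi(h^\ell(z))$. Set $n^0=1$ and $\gamma_N^0=\gamma$. Let $\bar\gamma$ be the constant $\gamma(x,z)$. If $\bar\gamma=0$, all angles vanish and only the norms need to be followed.

We construct decreasing events $\Omega_\ell\in\mathcal F_\ell$ of probability $1-O(N^{-\infty})$ on which
$$n^\ell\asymp1,\qquad\gamma_N^\ell\asymp\gamma\ \text{ for each pair of the four points},\qquad |n^\ell|_\lambda+|\gamma_N^\ell/\bar\gamma|_\lambda\lesssim1,\tag{4}$$
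and such that, restricted to $\Omega_\ell$,
$$|n^\ell-1|_\lambda+|(\gamma_N^\ell-\gamma^\ell)/\bar\gamma|_\lambda=O_*(N^{-1/2}).\tag{5}$$
Here $n^\ell$ is regarded as a function of either grid variable.

For $\ell=0$ use $|\delta\gamma|,|\delta'\gamma|\le\tau$ and $|\delta\delta'\gamma|\lesssim\tau^2/\gamma_*(x,z)$. The last bound holds because the mixed derivative of $\gamma$ is $O(1/\sin\gamma)$.

For the induction step, condition on $\mathcal F_{\ell-1}$ within $\Omega_{\ell-1}$. The processes $\hat h_i=h_i^\ell/\sqrt{n^{\ell-1}}$ are i.i.d. Gaussian, with unit variance and correlation $\cos\gamma_N^{\ell-1}$. Put $\phi_i=\varphi(\hat h_i)$ and
$$m(x)=\frac1N\sum_i\phi_i(x)^2,\qquad m_1=\frac{m(x)-m(z)}{\bar\gamma},\qquad m_2=\frac1N\sum_i\Big(\frac{\phi_i(x)-\phi_i(z)}{\bar\gamma}\Big)^2 .$$
Their conditional means are $1$, $0$ and $\bar m_2=2(1-\cos T(\gamma_N^{\ell-1}))/\bar\gamma^2\asymp1$.

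Since $\varphi$ is Lipschitz, (4) shows that $\phi_i$ and $(\phi_i(x)-\phi_i(z))/\bar\gamma$ have $|\cdot|_\lambda$-norm $O_*(1)$. By (3), so does every summand of $m$, $m_1$ and $m_2$. The Marcinkiewicz–Zygmund inequality then shows that each average differs from its mean by $O_*(N^{-1/2})$ in $|\cdot|_\lambda$.

Let $\Omega_\ell\subset\Omega_{\ell-1}$ be the event that these deviations are below a small constant, both on our grid and on the degenerate grids of the pairs $(x,x')$ and $(z,z')$. Markov's inequality for high moments gives the claimed probability.

By homogeneity and the law of cosines, $n^\ell=n^{\ell-1}m$ and
$$\frac{\gamma_N^\ell}{\bar\gamma}=\frac2{\bar\gamma}\arcsin\frac{\bar\gamma\sqrt u}2,\qquad u=\frac{m_2-m_1^2/(\sqrt{m(x)}+\sqrt{m(z)})^2}{\sqrt{m(x)m(z)}} .\tag{6}$$
Because $\bar m_2\asymp1$ and $\bar\gamma^2\bar m_2\le2$, this is a smooth function of $(m(x),m(z),m_1,m_2)$ near the means, with derivative bounds independent of $\bar\gamma$. At the means it equals $T(\gamma_N^{\ell-1})/\bar\gamma$.

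Next, $1-\cos T(\gamma)=\int_0^\gamma(1-t/\pi)\sin t\,dt$, so $T(\gamma)/\gamma$ is smooth and positive on $[0,\pi]$. Hence $v\mapsto T(\bar\gamma v)/\bar\gamma$ also has uniformly bounded derivatives. Applying (3) to these two functions proves (4) and (5).

The empirical kernels and the operator norms used below have bounded moments of all orders, and $\lambda^{-2}\lesssim N$. The complement of $\Omega_{L-1}$ thus contributes $O(N^{-\infty})$ to every estimate, and we omit the indicators of the events $\Omega_\ell$.

### A.3 Switching Neurons

Consider the separated case, with the same conditioning. Let $S$ be the set of neurons of layer $\ell$ whose signs at $x$ and $x'$ differ. Define $S'$ in the same way for $z$ and $z'$. We claim that
$$\Pr(i\in S),\ \Pr(i\in S')\lesssim\lambda,\qquad\Pr(i\in S\cap S')\lesssim\lambda^2 .\tag{7}$$
The first probability is $\gamma_N^{\ell-1}(x,x')/\pi\lesssim\tau$, and the second is analogous.

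For the third, whiten $(\hat h_i(x),\hat h_i(z))$ to a standard Gaussian $Y\in\mathbb R^2$. By (4), and because angles between activation vectors are at most $\pi/2$,
$$|Y|\lesssim\big(|\hat h_i(x)|+|\hat h_i(z)|\big)/\gamma_*(x,z).$$
If $i\in S\cap S'$, then $|\hat h_i(x)|\le|\hat h_i(x)-\hat h_i(x')|$, and likewise at $z$. Each difference is $O(\tau|Y|)$ plus a Gaussian of standard deviation $O(\tau)$ independent of $Y$. Hence $|Y|\le C\lambda(|Y|+\zeta)$, where $\zeta\ge0$ is independent of $Y$ and $\mathbb E\zeta^2\lesssim1$. For $\lambda_0\le1/(2C)$ this forces $|Y|\le2C\lambda\zeta$, an event of probability $O(\lambda^2)$. This proves (7).

A centered average of $N$ bounded i.i.d. variables, each nonzero with probability at most $q$, is $O_*(\sqrt{q/N}+1/N)$ by Bernstein's inequality. Since $\lambda^2N\gtrsim1$, we obtain
$$|S|,|S'|=O_*(\lambda N),\qquad|S\cap S'|=O_*(\lambda^2N),\qquad\big|\dot\Sigma_N^\ell-(1-\gamma_N^{\ell-1}/\pi)\big|_{\sqrt\lambda}=O_*(N^{-1/2}).\tag{8}$$
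These bounds are immediate in the degenerate case.

Define $\hat K^1=x\cdot z$ and $\hat K^{\ell+1}=\Sigma_N^\ell+\dot\Sigma_N^\ell\hat K^\ell$. Since $\Sigma_N^\ell=\sqrt{n^\ell(x)n^\ell(z)}\cos\gamma_N^\ell$, equations (3), (5) and (8) give
$$|\Sigma_N^\ell|_\lambda=O_*(1),\qquad|\hat K^L-K|_{\sqrt\lambda}=O_*(N^{-1/2}).\tag{9}$$

### A.4 Reducing the Tangent Kernel to Forward Averages

Let $\Theta^\ell_{ij}(x,z)=\nabla_\theta h_i^\ell(x)\cdot\nabla_\theta h_j^\ell(z)$ and $\Gamma^\ell(x)=\operatorname{diag}\varphi'(h^\ell(x))$. The chain rule gives $\Theta^1=(x\cdot z)I$ and
$$\Theta^{\ell+1}=\Sigma_N^\ell I+\tfrac1NW^{\ell+1}M^\ell(W^{\ell+1})^\top,\qquad M^\ell=\Gamma^\ell(x)\Theta^\ell\,\Gamma^\ell(z),\tag{10}$$
with $K_N=\Theta^L$. Since $\|W^{\ell+1}\|_{\rm op}=O_*(\sqrt N)$, the operator norms of $\Theta^\ell$ and $M^\ell$ are $O_*(1)$.

For $\ell\le L-2$, let $w_i$ be the rows of $W^{\ell+1}$, and put
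$$\chi_i=\varphi'(h_i^{\ell+1}(x))\,\varphi'(h_i^{\ell+1}(z)),\qquad q_i=\tfrac1N(w_i^\top M^\ell w_i-\operatorname{tr}M^\ell).$$
Then
$$\tfrac1N\operatorname{tr}M^{\ell+1}=\dot\Sigma_N^{\ell+1}\big(\Sigma_N^\ell+\tfrac1N\operatorname{tr}M^\ell\big)+\tfrac1N\sum_i\chi_iq_i .$$
Given $\mathcal F_\ell$, the variables $\chi_iq_i$ are i.i.d. with $L^p$ norms $O(\|M^\ell\|_{\rm op}/\sqrt N)$.

The factor $\chi_i$ depends only on $\Pi w_i$, where $\Pi$ projects onto the span of $\varphi(h^\ell(x))$ and $\varphi(h^\ell(z))$. Moreover,
$$\mathbb E[q_i\mid\mathcal F_\ell,\Pi w_i]=\tfrac1N\big(w_i^\top\Pi M^\ell\Pi w_i-\operatorname{tr}\Pi M^\ell\big).$$
As $\Pi$ has rank at most two, the conditional mean of $\chi_iq_i$ is $O(\|M^\ell\|_{\rm op}/N)$. Thus $\frac1N\sum_i\chi_iq_i=O_*(1/N)$.

By induction, $\frac1N\operatorname{tr}M^\ell=\dot\Sigma_N^\ell\hat K^\ell+O_*(1/N)$. With $w$ the readout vector, we conclude that
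$$K_N=\hat K^L+Q+O_*(1/N),\qquad Q=\tfrac1N\big(w^\top M^{L-1}w-\operatorname{tr}M^{L-1}\big).\tag{11}$$

### A.5 Increments of the Readout Term

We show by induction that, in Frobenius norm,
$$\|\delta M^\ell\|_F,\ \|\delta'M^\ell\|_F=O_*(\sqrt{\lambda N}),\qquad\|\delta\delta'M^\ell\|_F=O_*(\lambda\sqrt N\log N).\tag{12}$$
We use three properties of $\Theta=\Theta^\ell$:

- it satisfies the bounds in (12);
- the largest row norm of $\delta'\Theta$ and the largest column norm of $\delta\Theta$ are $O_*(\sqrt{\lambda\log N})$;
- $\max_{i\ne j}|\Theta_{ij}|=O_*(N^{-1/2}\log N)$.

They are clear for $\ell=1$. For $\ell>1$ they follow from (9), (10) and (12) for $\ell-1$, together with the Gaussian bounds
$$\max_i|Bw_i|=O_*(\sqrt{\log N}\,\|B\|_F),\qquad\max_{i\ne j}|w_i^\top Bw_j|=O_*(\log N\,\|B\|_F).$$
These are applied conditionally on $\mathcal F_{\ell-1}$, with $B$ equal to $M^{\ell-1}$, an increment of it, or a transpose.

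Now apply the product rule to $M^\ell=\Gamma(x)\Theta\Gamma(z)$. The increments of the two diagonal factors are supported on $S$ and $S'$. Taking maxima over the grid on the right, we get
$$\|\delta M^\ell\|_F\lesssim\|\delta\Theta\|_F+|S|^{1/2}\|\Theta\|_{\rm op},$$
the analogous bound for $\delta'$, and
$$\begin{aligned}\|\delta\delta'M^\ell\|_F^2\lesssim{}&\|\delta\delta'\Theta\|_F^2+|S|\max_i|\mathrm{row}_i\,\delta'\Theta|^2+|S'|\max_j|\mathrm{col}_j\,\delta\Theta|^2\\&+|S\cap S'|\,\|\Theta\|_{\rm op}^2+|S||S'|\max_{i\ne j}\Theta_{ij}^2 .\end{aligned}$$
By (8) and Hölder's inequality, this proves (12).

For a fixed matrix $B$ we have $w^\top Bw-\operatorname{tr}B=O_*(\|B\|_F)$. Since $w$ is independent of $M^{L-1}$,
$$Q=O_*(N^{-1/2}),\qquad\delta Q=O_*(\sqrt{\lambda/N}),\qquad\delta\delta'Q=O_*(\lambda N^{-1/2}\log N).$$
Combine this with (9) and (11), and note that $1/N\lesssim\lambda N^{-1/2}$. This proves (b) and the first half of (a).

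### A.6 Conditional Means

Let $v^\ell=(n^\ell(x),n^\ell(z),\gamma_N^\ell,\hat K^{\ell+1})$. The infinite-width recursion is the smooth map
$$\mathcal T(n,n',\gamma,k)=\big(n,\ n',\ T(\gamma),\ \sqrt{nn'}\cos T(\gamma)+(1-\gamma/\pi)k\big).$$
Outside $\Omega_\ell$ redefine $v^\ell=\mathcal Tv^{\ell-1}$.

Given $\mathcal F_{\ell-1}$, the difference $v^\ell-\mathcal Tv^{\ell-1}$ has second moment $O(1/N)$ and mean $O(1/N)$. For the angle this follows from a second-order Taylor expansion of (6). The other coordinates are centered averages, up to the negligible event.

Let $\Psi_\ell$ be the last coordinate of $\mathcal T^{L-1-\ell}v^\ell$. Then $\Psi_0=K$, and $\Psi_{L-1}=\hat K^L$ on $\Omega_{L-1}$. Another Taylor expansion gives $\mathbb E[\Psi_\ell-\Psi_{\ell-1}\mid\mathcal F_{\ell-1}]=O(1/N)$. Since $\mathbb E[Q\mid\mathcal F_{L-1}]=0$, summing and using (11) yields
$$\mathbb EK_N=K+O(1/N),\qquad\mathbb E[K_N\mid W^1]=\Psi_1+O_*(1/N).$$
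The first statement completes (a).

Iterating $\mathcal T$ shows that, on $\Omega_1$,
$$\Psi_1=\sqrt{n^1(x)n^1(z)}\,F_1(\gamma_N^1)+(x\cdot z)\,\dot\Sigma_N^1F_2(\gamma_N^1),$$
where $F_1,F_2$ are smooth and $(x\cdot z)F_2(\gamma^1)=J$. Hence
$$\Psi_1-K=J(\dot\Sigma_N^1-\dot\Sigma^1)+\Big[\sqrt{n^1(x)n^1(z)}F_1(\gamma_N^1)-F_1(\gamma^1)\Big]+(x\cdot z)\dot\Sigma_N^1\Big[F_2(\gamma_N^1)-F_2(\gamma^1)\Big].$$
By (3) and (5), both brackets have $|\cdot|_\lambda$-norm $O_*(N^{-1/2})$. Also $\delta\dot\Sigma_N^1=O_*(\lambda)$ by (8), and $\delta J=O(\lambda)$. Applying $\delta$ proves (c). ∎

## Appendix B: Interpolation at Random Points

### B.1 The Reproducing Kernel Hilbert Space

The operators $J$ and $K$ are strictly positive on every space of spherical harmonics. To see this, put $t=x\cdot z$. The functions $\dot\Sigma^1=\frac12+\frac1\pi\arcsin t$ and $\Sigma^1=\frac1\pi+\int_0^t\dot\Sigma^1$ have nonnegative Taylor coefficients, hence so do all $\Sigma^\ell$ and $\dot\Sigma^\ell$. Every coefficient of
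$$\dot\Sigma^2=\tfrac12+\tfrac1\pi\arcsin\big(\tfrac1\pi+\tfrac t2+\cdots\big)$$
is positive. For $L\ge3$, both $J$ and $K$ therefore contain every power $t^k$, $k\ge1$, with positive coefficient. The kernel $t^k$ is positive semidefinite, and strictly positive on harmonics of degrees $k,k-2,\dots$, which proves the claim.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. We use two published facts.

- **(F1)** For $L\ge3$, the eigenvalue of $K$ on harmonics of degree $k$ is of order $k^{-d-1}$ as $k\to\infty$ (Bietti & Bach, 2021, Corollary 3). With the positivity above, $\mathcal H$ is the Sobolev space $H^s(\mathbb S^d)$, with equivalent norms.
- **(F2)** If $u\in H^s$ vanishes on a set $X$ of covering radius $h_X$, then $\|u\|\lesssim h_X^s\|u\|_{H^s}$. This is Theorem 1 of Krieg & Sonnleitner (2021) with $p=q=2$, applied to $\pm u$.

By (F1), $y=Kg$ with $g$ smooth and nonzero, and $(y,u)_{\mathcal H}=(g,u)$ for $u\in\mathcal H$. For a bounded measurable function $u$, write
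$$\mathcal Iu=K(\cdot,X)G^{-1}u(X),\qquad\mathcal Ru=u-\mathcal Iu .$$
On $\mathcal H$ the map $\mathcal I$ is an orthogonal projection. This gives the duality inequality that underlies superconvergence (Schaback, 2018):
$$\|\mathcal Ry\|_{\mathcal H}^2=(g,\mathcal Ry)\lesssim\|\mathcal Ry\|.\tag{13}$$

### B.2 A Seminorm That Controls Interpolation

We use bumps scaled to nearest-neighbor distances, as in Rakhlin & Zhai (2019). Put
$$\rho_\mu=\min\Big\{r,\ \tfrac12\min_{\nu\ne\mu}\gamma(x_\mu,x_\nu)\Big\},\qquad b_\mu=\psi\big(\gamma(\cdot,x_\mu)/\rho_\mu\big),$$
where $0\le\psi\le1$ is smooth, equals $1$ on $[0,\frac12]$ and is supported in $[0,1)$.

The supports are disjoint, so $\|\sum c_\mu b_\mu\|_{H^k}^2\lesssim\sum c_\mu^2\rho_\mu^{d-2k}$ for $k=0$ and $k=d+1$. Complex interpolation at the midpoint $k=s$, followed by duality, gives
$$\Big\|\sum_\mu c_\mu b_\mu\Big\|_{\mathcal H}^2\lesssim\sum_\mu\frac{c_\mu^2}{\rho_\mu},\qquad\sum_\mu\rho_\mu(u,b_\mu)_{\mathcal H}^2\lesssim\|u\|_{\mathcal H}^2 .\tag{14}$$
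The same holds for any disjoint caps of radii at most one.

Let $A_t$ be the heat kernel that multiplies harmonics of degree $k$ by $\exp(-t^2k(k+d-1))$. For $t\le1$, the angle $\gamma(x,x')$ under $A_t(x,dx')$ has first moment $\asymp t$ and second moment $\asymp t^2$. Define
$$\mathcal E_t(u)=(u,u-A_tu)=\tfrac12\iint|u(x)-u(x')|^2A_t(x,dx')\,dx\le\|u\|^2,$$
$$[u]^2=\|u\|^2+\iint|u(x)-u(x')|^2A_r(x,dx')\,\omega(dx),\qquad\omega=r^{-2s}dx+\sum_\mu\rho_\mu^{-1}\delta_{x_\mu}.$$

**Lemma 4.** *For every bounded measurable $u$, $\ \|\mathcal Iu\|_{\mathcal H}\lesssim[u]$ and $\|\mathcal Ru\|\lesssim(r+h_X)^s[u]$.*

*Proof.* Let $\tilde u=A_ru+\sum_\mu(u-A_ru)(x_\mu)\,b_\mu$, which agrees with $u$ on $X$. The inequality $v^s\exp(-2v)\lesssim1-\exp(-v)$ gives
$$\|A_ru\|_{\mathcal H}^2\lesssim\|u\|^2+r^{-2s}\mathcal E_r(u).$$
With (14) and Jensen's inequality, this shows $\|\tilde u\|_{\mathcal H}\lesssim[u]$. The first claim follows because $\mathcal Iu=\mathcal I\tilde u$.

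Next, $\|u-A_ru\|^2\le\mathcal E_r(u)$ and $\rho_\mu^d\le r^{2s}/\rho_\mu$, so $\|u-\tilde u\|\lesssim r^s[u]$. Write $\mathcal Ru=(u-\tilde u)+\mathcal R\tilde u$ and apply (F2) to the last term. ∎

### B.3 Removing the Logarithms

For random data, $h_X$ exceeds $r$ by a logarithmic factor. For a fixed function this loss can be avoided.

**Lemma 5.** *For every fixed bounded measurable $u$,*
$$\mathbb E_X\|\mathcal Ru\|^2+r^{2s}\,\mathbb E_X[u]^2\lesssim r^{2s}\|u\|^2+\mathcal E_r(u).$$
*Moreover $\mathbb E_X\|\mathcal Ry\|^2\lesssim r^{4s}$, and $\|\mathcal Ry\|^2\gtrsim r^{4s}$ for every $X$.*

*Proof.* For a sample of $m$ independent uniform points, let $\beta_\mu$ be the coefficients of the kernel interpolant of $u$. Define $\rho_\mu$ for this sample, keeping $r=P^{-1/d}$, and let $Z_m$ be the expectation of $\sum_\mu\rho_\mu\beta_\mu^2$. We first show that
$$\mathbb E_X\|\mathcal Ru\|^2\lesssim r^{2s}(Z_{P+1}+Z_{P+3}).\tag{15}$$

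The kernel $K_X(\cdot,z)=\mathcal RK(\cdot,z)$ is positive semidefinite. Since $K$ is Lipschitz in the angle,
$$K_X(z,z)\le\min_\mu\|K(\cdot,z)-K(\cdot,x_\mu)\|_{\mathcal H}^2\lesssim\operatorname{dist}(z,X).$$
If we enlarge $X$ by a set $Y$ containing $x$, the coefficients for the enlarged sample satisfy
$$\mathcal Ru(x)=\sum_{z\in Y}\beta_zK_X(x,z).\tag{16}$$
Let $x$ be uniform and independent of $X$. We split according to its distance from $X$.

*Near points.* If $\operatorname{dist}(x,X)\le r$, take $Y=\{x\}$. Then $\rho_x=\frac12\operatorname{dist}(x,X)$, and (16) gives $\mathcal Ru(x)^2\lesssim r\rho_x\beta_x^2$. By exchangeability these points contribute $O(rZ_{P+1}/P)=O(r^{2s}Z_{P+1})$.

*Far points.* Suppose $t<\operatorname{dist}(x,X)\le2t$, where $t=2^jr$ and $j\ge0$. Let $Y$ consist of $x$ and two further independent uniform points. With conditional probability $\gtrsim t^{2d}$, both lie within $t/4$ of $x$ and the three points are $t/16$-separated. On this event $\rho_z\gtrsim r$ for $z\in Y$, so
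$$\mathcal Ru(x)^2\lesssim\frac{t^2}r\sum_{z\in Y}\rho_z\beta_z^2 .$$
Also, the cap of radius $t/2$ about each $z\in Y$ contains exactly the sample points $Y$.

For a given center index, the events that its cap contains exactly a specified pair of other indices are disjoint. There are $\asymp P^3$ exchangeable choices of a center and a pair. The expectation of $\rho_z\beta_z^2$ on our event is therefore $O(P^{-3}Z_{P+3})$. Scale $j$ contributes at most a constant times
$$t^{-2d}\cdot\frac{t^2}{r}\cdot P^{-3}Z_{P+3}=4^{-j(d-1)}r^{2s}Z_{P+3}.$$
This is summable for $d\ge2$, which proves (15).

*A general function.* The coefficient $\beta_\mu$ is the $\mathcal H$-inner product of the interpolant with $b_\mu$. By (14) and Lemma 4, $\sum\rho_\mu\beta_\mu^2\lesssim[u]^2$, with the seminorm of the $m$-point sample. For $m\le P+3$ and $t\le r$,
$$\Pr(\rho_\mu<t\mid x_\mu)\lesssim(t/r)^d.\tag{17}$$
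Thus $\rho_\mu^{-1}$ has conditional mean $O(1/r)$, and $[u]^2$ has mean $O(\|u\|^2+r^{-2s}\mathcal E_r(u))$. With (15), this proves the first claim.

*The target, from above.* For $u=y$ we have $\beta_\mu=(g,b_\mu)-(\mathcal R'y,b_\mu)_{\mathcal H}$, where $\mathcal R'$ is the residual for the enlarged sample. Here $\|\mathcal R'y\|_{\mathcal H}\le\|\mathcal Ry\|_{\mathcal H}$, and $\sum\rho_\mu(g,b_\mu)^2\lesssim r^{2s}\|g\|^2$ by Cauchy–Schwarz.

Put $\sigma^2=\mathbb E_X\|\mathcal Ry\|^2$, which is finite. By (13) and (14), $Z_m\lesssim r^{2s}+\sigma$. Then (15) reads $\sigma^2\lesssim r^{2s}(r^{2s}+\sigma)$, whence $\sigma\lesssim r^{2s}$.

*The target, from below.* We use a standard fooling function. Choose a cap on which $g$ has one sign and is bounded away from zero. It contains $2P$ disjoint caps of radius $cr$, and at least $P$ of them miss $X$. Let $u$ be the sum of the bumps on $P$ such caps. Then $u$ vanishes on $X$, $|(g,u)|\gtrsim1$, and $\|u\|_{\mathcal H}\lesssim r^{-s}$ by (14). Since $(\mathcal Ry,u)_{\mathcal H}=(g,u)$, we get $\|\mathcal Ry\|_{\mathcal H}\gtrsim r^s$. Now use (13). ∎

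## Appendix C: Bias and Variance over Initializations

We prove Theorem 1. Throughout, $2\le P\le N^{1/2-\varepsilon}$, so $r\ge N^{-1/4}$. The symbol $\mathfrak l$ denotes a constant times a power of $\log N$. The exponent depends only on $d$ and may change between occurrences.

### C.1 Roughness of the Leading Fluctuation

**Lemma 6.** *Let $e=\Delta g$ and $N^{-1/2}\le t\le1$. For every $x$ and $p$, we have $e(x)=O_*(N^{-1/2})$ and*
$$\int\|e(x)-e(x')\|_p^2\,A_t(x,dx')\le C_p\,t/N.$$
*If also $t$ is below a small constant, then $\mathbb E\,\mathcal E_t(e)\gtrsim t/N$.*

*Proof.* Apply Proposition 3 with $z'=z$ and $\tau=N^{-1/2}+\gamma(x,x')$. Since $d\ge2$, we have $\int\gamma_*(x,z)^{-1}dz<\infty$. Integrating (a) and (b) against $g$ gives the upper bounds.

For the lower bound, let $w$ be a row of $W^1$ and put
$$\chi=\varphi'(w\cdot x)-\varphi'(w\cdot x'),\qquad B=\int J(x,z)\varphi'(w\cdot z)g(z)\,dz .$$
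By (c), $\mathbb E[e(x)-e(x')\mid W^1]$ is the centered average of $N$ independent copies of $\chi B$, up to $O_*(\tau/\sqrt N)$.

We have $\mathbb E\chi=0$ and $\mathbb E\chi^2=2\gamma(x,x')/\pi$. The reflection $w\mapsto-w$ preserves $\chi^2$ and sends $B$ to $\sqrt2\,Jg(x)-B$. Hence $\mathbb E\chi^2B=Jg(x)\,\mathbb E\chi^2/\sqrt2$, and Cauchy–Schwarz gives
$$\operatorname{Var}(\chi B)\ge\frac{\operatorname{Cov}(\chi B,\chi)^2}{\mathbb E\chi^2}=\frac{Jg(x)^2\,\gamma(x,x')}\pi .$$
Conditional expectation contracts $L^2$. Integrating over $x,x'$ with the triangle inequality, we find
$$\big(\mathbb E\,\mathcal E_t(e)\big)^{1/2}\ge c\,\|Jg\|\sqrt{t/N}-Ct/\sqrt N .$$
Finally, $Jg\ne0$ by Section B.1. ∎

### C.2 Typical Training Sets

With probability at least $1-\eta$, the training set has the following properties.

- **(D1)** $h_X\le\mathfrak l\,r$, and every cap of radius $t\ge r$ contains at most $\mathfrak l\,(t/r)^d$ points.
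- **(D2)** $\sum_\mu\rho_\mu^{-2}\le\mathfrak l\,P/r^2$.
- **(D3)** $\|\mathcal Ry\|^2\asymp r^{4s}$, $\ \mathbb E\|\mathcal Re\|^2\lesssim r/N$ and $\mathbb E[e]^2\lesssim P/N$.

Property (D1) follows from Chernoff's inequality and a union bound over an $r$-net and dyadic radii. For (D2), equation (17) shows that all $\rho_\mu\ge r/N$ with probability $1-o(1)$, and that $\rho_\mu^{-2}\mathbf 1\{\rho_\mu\ge r/N\}$ has mean $O(r^{-2}\log N)$. Markov's inequality then applies. Property (D3) follows from Lemmas 5 and 6 and Markov's inequality, since $e$ is independent of $X$.

Fix such an $X$. As $E_g(f^\infty)=\|\mathcal Ry\|^2$, part 1 of the theorem holds.

### C.3 Controlling the Kernel Perturbation

Let $[\![\Delta]\!]$ be the result of applying $[\cdot]$ in each variable. Writing $d\pi=A_r(x,dx')\,\omega(dx)$, we have by symmetry
$$[\![\Delta]\!]^2=\iint\Delta^2\,dx\,dz+2\iint(\delta\Delta)^2\,d\pi(x,x')\,dz+\iint(\delta\delta'\Delta)^2\,d\pi(x,x')\,d\pi(z,z').$$
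Put $\lambda_r(x,z)=\min\{1,r/\gamma_*(x,z)\}$. In Proposition 3 take $\tau=r+\gamma(x,x')+\gamma(z,z')$, with $z'=z$ for the middle term. Then $\lambda\le(\tau/r)\lambda_r$, and $\tau/r$ has bounded second moment under the heat kernels. For $p\ge2$, Minkowski's inequality gives
$$\big\|[\![\Delta]\!]\big\|_p^2\le\frac{C_p}N\Big(1+\iint\lambda_r\,d\omega\,dz+\log^2N\iint\lambda_r^2\,d\omega\,d\omega\Big).$$

Write $\omega=q\nu$, where $\nu=P\,dx+\sum_\mu\delta_{x_\mu}$, and $q$ equals $1/\rho_\mu$ at $x_\mu$ and $1/r$ elsewhere. By (D2), $\int q^2d\nu\le\mathfrak lP/r^2$, and hence $\omega(\mathbb S^d)\le\mathfrak lP/r$. As $\int\lambda_r\,dz\lesssim r$, the first integral is at most $\mathfrak lP$.

Summing over dyadic caps about $x$ and $-x$, using (D1) and $d\ge2$, gives $\sup_x\int\lambda_r(x,z)^2\nu(dz)\le\mathfrak lPr^2$. Since $2q(x)q(z)\le q(x)^2+q(z)^2$, the second integral is at most $\mathfrak lP^2$. Together with Lemma 6 and the bound on $\omega(\mathbb S^d)$, this shows
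$$[\![\Delta]\!]=O_*(\mathfrak l\,P/\sqrt N),\qquad[e]=O_*(\mathfrak l\sqrt{P/N}).\tag{18}$$

For a signed measure $\beta$, write $\Delta\beta=\int\Delta(\cdot,z)\,\beta(dz)$. We use the implication
$$\Big|\int u\,d\beta\Big|\le b\,[u]\ \text{ for all bounded }u\quad\Longrightarrow\quad[\Delta\beta]\le b\,[\![\Delta]\!].\tag{19}$$
It follows by applying the hypothesis to $\Delta(x,\cdot)$ and to $\Delta(x,\cdot)-\Delta(x',\cdot)$, and then integrating the squares. It holds for any bounded symmetric kernel. We need two cases.

- If $\beta$ is supported on $X$, then $\int u\,d\beta=(\mathcal Iu,K\beta)_{\mathcal H}$. By Lemma 4 we may take $b\lesssim|\beta|_G:=(\beta^\top G\beta)^{1/2}$.
- If $\beta=\beta_\infty-g\,dx$ with $\beta_\infty=G^{-1}y(X)$, then $\int u\,d\beta=(\mathcal Iu,y)_{\mathcal H}-(u,g)=-(\mathcal Ru,g)$. By Lemma 4 and (D1) we may take $b=\mathfrak l\,r^s$.

The first case gives $|\beta^\top(G_N-G)\beta|\lesssim[\![\Delta]\!]\,|\beta|_G^2$. A failed run therefore has $[\![\Delta]\!]\gtrsim1$. By (18) and $P/\sqrt N\le N^{-\varepsilon}$, this has probability $O(N^{-\infty})$.

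The second case gives
$$[\Delta\beta_\infty-e]=O_*(\mathfrak l\sqrt{rP/N}),\qquad[\Delta\beta_\infty]=O_*(\mathfrak l\sqrt{P/N}).\tag{20}$$

### C.4 Expanding the Predictor

On a successful run, let $\beta_N=G_N^{-1}y(X)$. Since $\mathcal If^*=f^\infty$ and $\mathcal RK\beta_N=0$, we have the exact identity $f^*-f^\infty=\mathcal R\Delta\beta_N$.

Also $\beta_N-\beta_\infty=-G_N^{-1}(\Delta\beta_\infty)(X)$. Using $G_N\succeq G/2$, Lemma 4 and (20), we obtain
$$|\beta_N-\beta_\infty|_G\le2\|\mathcal I\Delta\beta_\infty\|_{\mathcal H}=O_*(\mathfrak l\sqrt{P/N}).$$

Define $\xi_1=\mathcal R(\Delta\beta_\infty-e)$ and $\xi_2=f^*-f^\infty-\mathcal R\Delta\beta_\infty$. On successful runs, $\xi_2=\mathcal R\Delta(\beta_N-\beta_\infty)$. Failed runs contribute $O(N^{-\infty})$ to its moments, by Hölder's inequality. Lemma 4 and (18)–(20), with $r^s\sqrt P=\sqrt r$, give
$$f^*-f^\infty=\mathcal Re+\xi_1+\xi_2,\qquad\|\xi_1\|=O_*\Big(\frac{\mathfrak l\,r}{\sqrt N}\Big),\qquad\|\xi_2\|=O_*\Big(\frac{\mathfrak l\sqrt r\,P}{N}\Big).\tag{21}$$

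### C.5 The Ensemble

Let $\bar\Delta=\mathbb E\Delta$, which is uniformly $O(1/N)$ by Proposition 3(a). Since $\omega(\mathbb S^d)\le\mathfrak l\,r^{-2s}$, we have $[\bar\Delta g]\le\mathfrak l\,r^{-s}/N$ and $[\![\bar\Delta]\!]\le\mathfrak l\,r^{-2s}/N$.

The second case of (19) gives $[\bar\Delta\beta_\infty]\le\mathfrak l\,r^{-s}/N$, and so $\|\mathcal R\bar\Delta\beta_\infty\|\le\mathfrak l/N$ by Lemma 4. Since $\bar f-f^\infty=\mathcal R\bar\Delta\beta_\infty+\mathbb E\xi_2$,
$$\|\bar f-f^\infty\|\le\mathfrak l\sqrt r\,P/N.\tag{22}$$
Combining this with $\|f^\infty-y\|\lesssim r/P$, we get
$$|E_g(\bar f)-E_g(f^\infty)|\le\mathfrak l\,\frac rN\Big(\sqrt r+\frac{P^2}N\Big).\tag{23}$$

### C.6 The Variance

Now let $P\ge(\log N)^a$. Choose $a=a(d)$ so large that $\mathfrak l\sqrt r=o(1/\log N)$ and $\mathfrak l^2\le(\log N)^a$ for the factors in (21)–(23). By (21) and (22),
$$\sqrt V=\big(\mathbb E\|\mathcal Re\|^2\big)^{1/2}+o\big(\sqrt{r/N}\big).$$
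Property (D3) bounds the first term from above. It remains to bound it from below.

Take $t=\kappa r$ for a small constant $\kappa$. The inequality $1-\exp(-\kappa^2v)\le\kappa^2v\lesssim\kappa^2(1-\exp(-v)+v^s)$, applied to each harmonic, shows that
$$\mathcal E_t(\mathcal Ie)\lesssim\kappa^2\big(\mathcal E_r(\mathcal Ie)+r^{2s}\|\mathcal Ie\|_{\mathcal H}^2\big)\lesssim\kappa^2\big(\mathcal E_r(e)+\|\mathcal Re\|^2+r^{2s}[e]^2\big).$$
By Lemma 6 and (D3), the right side has mean $O(\kappa^2r/N)$.

For large $N$ we have $t\ge N^{-1/2}$, so the lower bound of Lemma 6 applies. Since $\mathcal E_t(e)\le2\|\mathcal Re\|^2+2\mathcal E_t(\mathcal Ie)$,
$$c\,\kappa\,\frac rN\le2\,\mathbb E\|\mathcal Re\|^2+C\kappa^2\frac rN ,$$
with $c,C$ independent of $\kappa$. Choosing $\kappa\le c/(2C)$ gives $\mathbb E\|\mathcal Re\|^2\gtrsim r/N$.

Hence $V\asymp r/N$, which is part 2. Part 3 follows from (22) and (23), and then (2) follows from (1). This proves Theorem 1. ∎

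Finally, let $2\le P<(\log N)^a$. Sections C.2–C.5 still apply and give $\mathbb E\|f^*-f^\infty\|^2\le\mathfrak l/N$, while $E_g(f^\infty)\gtrsim(\log N)^{-3a}$. Thus $V=o(E_g(\bar f))$, which completes the proof of Corollary 2.
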